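# CONVERGENCE OF THE RELAXED NEWTON'S METHOD UP TO THE CENTER-LIPSCHITZ SOLVABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much relaxation Newton's method needs in order to converge whenever the center-Lipschitz condition guarantees a solution. Let $a$ bound the first Newton correction, let $\beta\le b$ be the center-Lipschitz and Lipschitz constants, and let $\delta=1-2\beta a>0$. In every Banach space, the relaxed method with parameter $\lambda\in(0,1)$ converges if $\frac{\lambda}{1-\lambda}\frac b\beta\ln\frac1\delta\le4(1-\ln2)$. For large $b/\beta$ and small $\delta$, this bound is optimal up to an absolute factor, already in the plane with the maximum norm. In the same range, no deterministic rule that selects parameters in $(0,1]$ from the values of the operator and its derivative at the iterates, and keeps the iterates within $1/\beta$ of the starting point, improves on the resulting worst-case count of order $(b/\beta)\ln^2(1/\delta)$ steps for reducing the residual to $\delta a$. On the real line, with $2\beta a=1$, we determine the admissible parameters in $(0,1]$ exactly.

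*Mathematics Subject Classification.* 65J15, 65H10, 49M15.

*Key words and phrases.* Relaxed Newton's method, Banach space, center-Lipschitz condition, semilocal convergence, sharpness.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $\Omega\subseteq X$ be open, and let $F:\Omega\to Y$ be Fréchet differentiable. When Newton's method fails to solve

$$F(x)=0,\tag{1}$$

a common remedy is to shorten its steps. This gives the *relaxed Newton's method*

$$x_{n+1}=x_n-\lambda F'(x_n)^{-1}F(x_n),\qquad n\ge0,\quad 0<\lambda\le1.\tag{2}$$

We study it under the following conditions, where $a>0$ and $0<\beta\le b$:

- **(C1)** $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0F(x_0)\|\le a$;
- **(C2)** $\|\Gamma_0[F'(x)-F'(x_0)]\|\le\beta\|x-x_0\|$ for $x\in\Omega$;
- **(C3)** $\|\Gamma_0[F'(x)-F'(y)]\|\le b\|x-y\|$ for $x,y\in\Omega$.

Throughout, we assume $2\beta a\le1$ and write

$$L=\frac b\beta,\qquad \delta=1-2\beta a,\qquad t^*=\frac{1-\sqrt\delta}{\beta}.\tag{3}$$

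We also assume that $\Omega$ contains the closed ball $\overline B(x_0,t^*)$. Equation (1) then has a solution, by the classical iteration with frozen derivative [7]. The polynomial $\beta t^2/2-t+a$ shows that $2\beta a=1$ is the threshold of solvability.

The known conditions for the convergence of (2) are stronger. For $\lambda=1$, Kantorovich's theorem [7] requires $ab\le1/2$. Argyros and Hilout [2] weakened this to $a\big(4\beta+\sqrt{\beta b+8\beta^2}+\sqrt{\beta b}\big)\le4$. Condition (C3) can be dropped if $\beta a$ is small [6], for instance if $\beta a\le3-2\sqrt2$ [4].

Argyros, Gutiérrez, Magreñán and Romero [1] proved that $ab\le1/2$ suffices for every $\lambda\in(0,1)$. They also combined (C2) and (C3) by means of majorizing sequences (see also [3]). For $\lambda\le1$, the criterion of [1, Theorem 8] is

$$ab\max\{\lambda,(2-\lambda)\beta/b\}\le\lambda/2,$$

which becomes harder to satisfy as $\lambda$ decreases. The same happens if (2) is treated as an inexact Newton method with relative tolerance $1-\lambda$ [5]. Small steps do help when the inverse derivative is uniformly bounded on a ball [9, Theorem 1], but with the bound supplied by (C2) that result reaches only $\beta a<1/4$.

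This suggests a question. *Can relaxation close the gap between solvability and convergence, and how small must $\lambda$ be?* Our main result answers it.

**Theorem 1.** *(a) Assume (C1)–(C3), $\delta>0$, $0<\lambda<1$ and*

$$\frac{\lambda}{1-\lambda}\,L\ln\frac1\delta\le4(1-\ln2)=1.227\ldots\tag{4}$$

*Then (2) is well defined, stays in $B(x_0,t^*)$, and converges to the only solution $x^*$ of (1) in $\overline B(x_0,t^*)$. Moreover, $\|x_n-x^*\|\le2a(1-\lambda)^n/\sqrt\delta$.*

*(b) There is an absolute constant $C$ with the following property. Let $L\ge C$, $0\le\delta\le1/C$, $0<\lambda\le1$ and*

$$\lambda L\ln(1/\delta)\ge C,$$

*which is automatic for $\delta=0$. Then some $F:\mathbb R^2\to\mathbb R^2$ satisfies (C1)–(C3) on the whole plane with the maximum norm, and (2) reaches a point at which $F\ne0$ and $F'$ is singular.*

Thus, for large $L$ and small $\delta>0$, the largest safe parameter has the order

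$$\frac{\beta}{b\,\ln\frac1{1-2\beta a}}.$$

Part (b) needs some restriction on both $L$ and $\delta$, because $\lambda=1$ works when $L=1$ and when $\beta a$ is small. We have not tried to optimize $C$.

The usual majorizing sequence permits only $\lambda=O(\delta/L)$ in this range (Remark 1). We instead keep $F(x_n)$ near the segment from $F(x_0)$ to $0$, and use (C2) to recover the position of $x_n$ from its residual. Following the residual in a wedge is an idea of Smale [12] and of Shub and Smale [11], whose step sizes for complex polynomials also contain a logarithm. See [8] for later work in that direction. To our knowledge, criterion (4) and the necessity of its logarithm are new.

Section 2 proves part (a), for variable parameters as well, and Section 3 proves part (b). Section 4 gives a lower bound for adaptively chosen parameters. Section 5 treats the real line, where the logarithm disappears. Section 6 contains an example.

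In all proofs we replace $F$ by $u\mapsto\beta\Gamma_0F(x_0+u/\beta)$. This does not affect the method, and gives

$$x_0=0,\qquad F'(0)=I,\qquad\beta=1,\qquad b=L,\qquad 2a=1-\delta.$$

## 2. Semilocal convergence up to the solvability threshold

Consider the more general method

$$x_{n+1}=x_n-\lambda_nF'(x_n)^{-1}F(x_n),\tag{5}$$

and put $P_0=1$, $P_{n+1}=(1-\lambda_n)P_n$. We begin with two lemmas.

**Lemma 1.** *Let $s_n\ge0$ and $\sum s_n<1-\ln2$. The sequence*

$$v_0=0,\qquad v_{n+1}=v_n+s_n\frac{(1+v_n)^2}{1-v_n}$$

*is well defined, nondecreasing, and bounded by some $\bar v<1$.*

*Proof.* Let $\Psi(v)=\int_0^v(1-u)(1+u)^{-2}\,du$ for $v\in[0,1]$. This function is strictly increasing and concave, and $\Psi(1)=1-\ln2$. If $v_0,\dots,v_n<1$, concavity and induction give

$$\Psi(\min\{v_{n+1},1\})\le\Psi(v_n)+s_n\le\sum_{j}s_j<\Psi(1).$$

So we may take $\bar v=\Psi^{-1}(\sum s_j)$. $\square$

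**Lemma 2.** *Assume the normalized condition (C2), and write $m(x)=1-\|x\|$. For $x,y\in\overline B(0,t^*)$:*

1. *$\|F(x)-F(y)\|\ge\frac12\big(m(x)+m(y)\big)\|x-y\|$;*
2. *$m(x)^2\ge1-2\|F(x)-F(0)\|$;*
3. *if $m(x)>0$, then $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/m(x)$.*

*Proof.* Integrating (C2) along the segment from $y$ to $x$ gives

$$\|F(x)-F(y)-(x-y)\|\le\tfrac12(\|x\|+\|y\|)\|x-y\|.$$

This proves the first item. The second is its case $y=0$, and the third is the Banach lemma. $\square$

**Theorem 2.** *Assume (C1)–(C3), with $\delta\ge0$. Let $\lambda_n\in(0,1)$ satisfy $\sum\lambda_n=\infty$ and*

$$L\sum_{n\ge0}\frac{\lambda_n^2}{1-\lambda_n}\,\frac{(1-\delta)P_n}{\delta+(1-\delta)P_n}<4(1-\ln2).\tag{6}$$

*Then (5) is well defined, stays in $B(x_0,t^*)$, and converges to a solution $x^*$ of (1), with*

$$\|\Gamma_0F(x_n)\|\le2aP_n.\tag{7}$$

*If $\delta>0$, the solution is unique in $\overline B(x_0,t^*)$ and $\|x_n-x^*\|\le2aP_n/\sqrt\delta$.*

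*Proof.* Apply Lemma 1 with

$$s_n=\frac L4\,\frac{\lambda_n^2}{1-\lambda_n}\,\frac{2aP_n}{\delta+2aP_n}.$$

Suppose that $x\in\overline B(0,t^*)$ satisfies $\|F(x)-PF(0)\|\le aPv$, where $0<P\le1$ and $0\le v<1$. Then $\|F(x)-F(0)\|\le a(1-P+Pv)$, and Lemma 2 yields

$$m(x)^2\ge\delta+2aP(1-v)\ge(1-v)(\delta+2aP).\tag{8}$$

In particular $m(x)>\sqrt\delta$, so $x$ lies in the open ball $B(0,t^*)$.

We prove by induction that

$$(\mathrm I_n)\qquad \|x_n\|<t^*,\qquad\|F(x_n)-P_nF(0)\|\le aP_nv_n.$$

The case $n=0$ is clear. Assume $(\mathrm I_n)$ and put $D_n=-F'(x_n)^{-1}F(x_n)$. By (8) and Lemma 2,

$$\|D_n\|^2\le\frac{a^2P_n^2(1+v_n)^2}{(1-v_n)(\delta+2aP_n)}.\tag{9}$$

The definition of $v_{n+1}$ therefore gives $\frac L2\lambda_n^2\|D_n\|^2\le aP_{n+1}(v_{n+1}-v_n)$.

Let $t\in[0,\lambda_n]$ be such that $x_n+tD_n\in\overline B(0,t^*)$, and put $P=(1-t)P_n\ge P_{n+1}$. By (C3),

$$\|F(x_n+tD_n)-(1-t)F(x_n)\|\le\tfrac L2t^2\|D_n\|^2\le aP(v_{n+1}-v_n).$$

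Together with $(\mathrm I_n)$, this gives $\|F(x_n+tD_n)-PF(0)\|\le aPv_{n+1}$. By (8), the point $x_n+tD_n$ lies in the open ball. Hence the step never meets the boundary of the ball, and $t=\lambda_n$ gives $(\mathrm I_{n+1})$.

Estimate (7) follows from $(\mathrm I_n)$. By (9), $\|D_n\|^2\le P_n/(1-\bar v)$, so

$$\|x_{n+1}-x_n\|\le\frac{P_n-P_{n+1}}{\sqrt{(1-\bar v)P_n}}\le\frac{2\big(\sqrt{P_n}-\sqrt{P_{n+1}}\big)}{\sqrt{1-\bar v}}.$$

Thus $(x_n)$ converges. Its limit is a zero of $F$, because $P_n\to0$. Finally, $m\ge\sqrt\delta$ on $\overline B(0,t^*)$, so the first item of Lemma 2 gives the remaining assertions. $\square$

*Proof of Theorem 1(a).* For constant $\lambda$ we have $\lambda P_n=P_n-P_{n+1}$. Therefore

$$\sum_{n\ge0}\frac{\lambda(1-\delta)P_n}{\delta+(1-\delta)P_n}<\int_0^1\frac{(1-\delta)\,dP}{\delta+(1-\delta)P}=\ln\frac1\delta,$$

and (4) implies (6). $\square$

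**Corollary 3.** *Under (C1)–(C3), with $2\beta a\le1$, method (5) converges to a solution if $\lambda_n\in(0,1)$ and*

$$\sum\lambda_n=\infty,\qquad\sum\frac{\lambda_n^2}{1-\lambda_n}<4(1-\ln2)\frac\beta b.$$

*One such choice is $\lambda_n=1/(n+L+1)$.*

*Proof.* The last fraction in (6) is at most $1$. For the stated choice, the second series telescopes to $1/L$. $\square$

These hypotheses resemble the Robbins–Monro conditions [10], although there is no noise here. Theorem 4 shows that square summability cannot be dropped when $L$ is large.

**Remark 1.** Bounding $\|x_n\|$ by the sum of the step lengths leads, in normalized form, to the majorizing recurrence

$$t_{n+1}=t_n+d_n,\qquad d_n=\frac{\lambda f_n}{1-t_n},\qquad f_{n+1}=(1-\lambda)f_n+\frac L2d_n^2,$$

with $t_0=0$ and $f_0=a$. The quantity $f_n-(1-t_n)^2/2$ starts at $-\delta/2$ and increases by $(L-1)d_n^2/2$ at step $n$. If $t_n<1$ for all $n$, then $f_n\to0$, and so $(L-1)\sum d_n^2\le\delta$. Since $d_n\ge\lambda(1-\lambda)^na$, this approach can succeed only if, in the original constants,

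$$\frac{\lambda}{2-\lambda}(L-1)(\beta a)^2\le\delta.\tag{10}$$

## 3. Sharpness of the convergence condition

### A model operator

In this section and the next, $\|\cdot\|$ is the maximum norm of $\mathbb R^2$, $|\cdot|$ is the Euclidean norm, and $e_1=(1,0)$. The letter $K$ denotes positive absolute constants that may change from line to line. They do not depend on the small constant $\eta$ introduced below.

For a point $x=(1-m,z)$, put

$$w=x-e_1=(-m,z),\qquad\rho=|w|,\qquad r=\max\{z-2m,0\}.$$

Let $\mathcal D$ be the disc $\rho\le1/12$, and define

$$Q(x)=\Big(-\frac{m^2}2+\frac{r^2}{12},\ zH(\rho)\Big),\qquad
H(\rho)=\begin{cases}6\rho,&0\le\rho\le\frac1{12},\\ 1-18(\frac14-\rho)^2,&\frac1{12}\le\rho\le\frac14,\\ 1,&\rho\ge\frac14.\end{cases}$$

Then $Q(0)=(-1/2,0)$ and $Q'(0)=I$. The map $Q$ is $C^1$ and piecewise smooth, with bounded second derivatives. So $Q'$ has an absolute Lipschitz constant $L_0$ on $\mathbb R^2$.

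On $\mathcal D$, the map $Q$ is positively homogeneous of degree two in $w$, and

$$Q'(x)=\begin{pmatrix}m+r/3&r/6\\-6zm/\rho&6(m^2+2z^2)/\rho\end{pmatrix}.\tag{11}$$

On the half-line $z=0$, $m>0$, we have $Q'(x)=\operatorname{diag}(m,H(m))$. Euler's identity $Q'(x)w=2Q(x)$ holds on both sets.

For points of $\mathcal D$ with $z>0$ and $\theta=m/z\le1/2$, formula (11) gives

$$\rho\det Q'(x)=z^3(2\theta^3+5\theta+4).$$

This cubic has a root $\theta_*\in(-1,0)$. We shall perturb $Q$ so that the iterates turn slowly around $e_1$ until they land on the singular ray $m=\theta_*z$. The next lemma says which perturbations are allowed.

**Lemma 3.** *Let $L\ge2L_0$. Let $E=(E_1,E_2)$ be a $C^1$ map that vanishes outside $\mathcal D$. Suppose that $E'$ has Lipschitz constant at most $L/2$ and that*

$$\|\nabla E_1\|_1\le r/6,\qquad\|\nabla E_2\|_1\le2\rho.$$

*Then the map*

$$F=Q+\tfrac\delta2e_1+E\tag{12}$$

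*satisfies the normalized conditions (C1)–(C3) on $\mathbb R^2$.*

*Proof.* Only (C2) needs an argument. Let $R_i$ be the sum of the absolute values in row $i$ of $I-Q'(x)$. It suffices to prove that $R_1,R_2\le\|x\|$ everywhere, and that $R_1\le\|x\|-r/6$ and $R_2\le\|x\|-2\rho$ on $\mathcal D$.

If $r=0$, then $R_1=|1-m|\le\|x\|$. If $r>0$, then

$$R_1=|1-m-r/3|+r/6=\max\{1-m-r/6,\ z/2-1\}\le\|x\|-\min\{r/6,1\}.$$

For $\rho\ge1/4$ we have $R_2=0$. For $\rho<1/4$ we have $\partial_2Q_2=H+z^2H'/\rho$ and $|\partial_1Q_2|=|zm|H'/\rho$. In this range

$$4\rho\le H\le1,\qquad 0\le\rho H'\le\min\{H,9/16\}.$$

Using $z^2-|zm|\ge-\rho^2/4$ and $z^2+|zm|\le5\rho^2/4$, we obtain

$$R_2\le\max\{1-H+\tfrac14\rho H',\ \tfrac54\rho H'\}\le\max\{1-3\rho,\ 45/64\}.$$

Since $\|x\|\ge1-\rho\ge3/4$, this is at most $\|x\|$. On $\mathcal D$ the last maximum equals $1-3\rho\le\|x\|-2\rho$. $\square$

All the trajectories below have the form

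$$w_{n+1}=(1-\sigma_n)w_n+\xi_n,\qquad\sigma_n=\lambda_n/2,\qquad|\xi_n|\le\sigma_n\rho_n/2.\tag{13}$$

Since $\sigma_n\le1/2$, this implies

$$e^{-3\sigma_n}\le1-\tfrac32\sigma_n\le\rho_{n+1}/\rho_n\le1-\tfrac12\sigma_n.\tag{14}$$

### Proof of Theorem 1(b)

Put $\sigma=\lambda/2$ and $\mu=\eta\min\{1,L\lambda\}$. The absolute constant $\eta\le1/4$ will be fixed in Step 3. For large enough $C$, the hypotheses give $L\ge2L_0$ and $\delta\le e^{-80/\mu}$.

*Step 1: the trajectory.* Start from $(m_0,z_0)=(1,0)$ and write $\xi_n=(-p_n,q_n)$, so that

$$m_{n+1}=(1-\sigma)m_n+p_n,\qquad z_{n+1}=(1-\sigma)z_n+q_n.$$

We use three consecutive stages.

- **Stage 0**, until $m_n\le1/24$. Take $q_n=0$ and $p_n=\sigma\delta/m_n$.
- **Stage 1**, until $z_n\ge3m_n$. Take $q_n=\sigma\mu m_n$ and $p_n=(r_nq_n/6+\sigma\delta)/(m_n+r_n/3)$.
- **Stage 2**, until $\theta_n=m_n/z_n$ equals $\theta_*$. Take $q_n=0$, and choose $p_n$ so that $\theta_{n+1}=\max\{\theta_*,\theta_n-\sigma\mu\}$.

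*Step 2: the construction ends.* Let $n\sigma\le12/\mu$, and assume (13) for the earlier steps. By (14), $\rho_n^2\ge e^{-72/\mu}$, and hence

$$\delta\le e^{-8/\mu}\rho_n^2\le\mu\rho_n^2/90.$$

In Stages 0 and 1 we have $0\le z_n<3m_n$. Therefore $r_n\le m_n$, $\delta\le\mu m_n^2/9$ and $0\le p_n\le\sigma\mu m_n$. In Stage 2 we have $|p_n|\le\sigma\mu z_n$. In every case $|\xi_n|\le2\sigma\mu\rho_n$, so (13) also holds at step $n$.

In Stage 1 we have $0<m_{n+1}\le m_n$, and consequently

$$\frac{z_{n+1}}{m_{n+1}}-\frac{z_n}{m_n}=\frac{q_n(m_n^2-r_n^2/6)-\sigma\delta z_n}{(m_n+r_n/3)\,m_nm_{n+1}}\ge\frac38\sigma\mu.$$

Among the steps with $n\sigma\le12/\mu$, let $N_i$ belong to Stage $i$. From (14), the last inequality, and the definition of Stage 2, respectively,

$$N_0\sigma<7,\qquad N_1\sigma<\frac8\mu+\frac12,\qquad N_2\sigma<\frac4{3\mu}+\frac12.$$

The total is less than $12/\mu$. So the construction ends within this range, at an index $N$ with $\theta_N=\theta_*$.

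*Step 3: the operator.* For $n<N$, put

$$\Delta_n=x_{n+1}-x_n,\qquad y_n=-Q'(x_n)\xi_n-\sigma\delta e_1,\qquad A_n=y_n\Delta_n^T/|\Delta_n|^2.$$

In Stage 0, $A_n=0$. In Stage 1, the first row of $A_n$ vanishes, by (11) and the choice of $p_n$. In Stages 1 and 2 we have $|y_n|\le K\sigma\mu\rho_n^2$ and $|\Delta_n|\ge\sigma\rho_n/2$. Thus $\|A_n\|\le K\mu\rho_n$.

Let $\ell_n=\sigma\rho_n/20$. By (14), the discs $|x-x_n|\le\ell_n$, for $0\le n\le N$, are disjoint. Fix a smooth function $\omega$ supported in the Euclidean unit disc, with $\omega(0)=1$, and set

$$E(x)=\sum_{n<N}\omega\Big(\frac{x-x_n}{\ell_n}\Big)A_n(x-x_n).$$

On the $n$th disc,

$$\|E'\|\le K\eta\rho_n,\qquad\|E''\|\le K\mu/\sigma\le K\eta L.$$

The discs of Stages 1 and 2 lie in $\mathcal D$, and on them $\rho\ge\rho_n/2$. The component $E_1$ vanishes except on the discs of Stage 2. In that stage $r_n\ge z_n/3\ge\rho_n/5$, so $r\ge\rho_n/8$ on the whole disc. Hence Lemma 3 applies if $\eta$ is a small enough absolute constant.

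Let $F$ be given by (12). For $n<N$ we have $E(x_n)=0$ and $E'(x_n)=A_n$. By Euler's identity,

$$F'(x_n)\Delta_n=Q'(x_n)(-\sigma w_n+\xi_n)+y_n=-2\sigma Q(x_n)-\sigma\delta e_1=-\lambda F(x_n).$$

So (2) follows the prescribed points as long as the derivative is invertible. The matrix $F'(x_N)=Q'(x_N)$ is singular, so the method breaks down at $x_N$ or earlier.

None of these points is a zero of $F$. Indeed, $F_2(x_n)>0$ if $z_n>0$, and $F_1(x_n)=(\delta-m_n^2)/2<0$ if $z_n=0$. $\square$

**Remark 2.** The construction uses a flat side of the unit ball. We do not know whether the logarithm is needed in Hilbert spaces of dimension at least two.

## 4. Adaptive relaxation parameters

A *rule* selects $\lambda_n\in(0,1]$ in (5) as a function of $n,a,\beta,b$ and the values $F(x_j),F'(x_j)$ for $j\le n$. This covers prescribed sequences, and also step sizes computed from the residual and the Newton correction, such as Algorithms 1 and 3 of [9]. It does not cover line searches that evaluate $F$ at trial points.

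A rule is *safe* for $(a,\beta,b)$ if it keeps the iterates in $\overline B(x_0,1/\beta)$ for every $F$ satisfying (C1)–(C3) on the plane with the maximum norm.

For $\delta>0$, let $\lambda_*$ give equality in (4). The constant rule $\lambda_n=\lambda_*$ is safe. By (7), it achieves $\|\Gamma_0F(x_n)\|\le\delta a$ once $n\ge\lambda_*^{-1}\ln(2/\delta)$. For $\delta\le1/2$, this is $O(L\ln^2(1/\delta))$ steps. We show that, for large $L$ and small $\delta$, no safe rule has a better order.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $L\ge C_1$, $0\le\delta\le1/C_1$ and $N\ge0$, and fix a safe rule. Then there are a map $F$ of the plane, satisfying the normalized conditions (C1)–(C3), and an index $M\le N$ such that:*

1. *$x_0,\dots,x_M$ are defined, and $\|F(x_n)\|>\delta$ for $n\le M$;*
2. *$\sum_{n<M}\min\{\lambda_n,L\lambda_n^2\}\le C_1$;*
3. *either $M=N$, or $\delta>0$ and $\sum_{n<M}\lambda_n\ge\frac16\ln(1/\delta)$.*

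*Proof.* We take $F$ of the form (12), with

$$E(x)=\rho\,k(\rho)V(x),\qquad V=(r^2,\rho^2).$$

The function $k$ is built while the rule runs. We stop at the first index $M$ for which $M=N$ or $\rho_M<\delta^{1/4}$.

We shall verify (13) at each step. Then (14) gives the third assertion. It also gives $\rho_n\ge\delta^{1/4}/4$ for $n\le M$, and hence

$$\delta\le16\sqrt\delta\,\rho_n^2.\tag{15}$$

*The first steps.* Put $k=0$ down to the first radius $\rho_{n_0}\le1/12$. Until then the iterates lie on the half-line $z=0$, $m>0$, and $\xi_n=-\sigma_n\delta e_1/m_n$. For small $\delta$, both (13) and the first assertion hold at these points. By (14), the parameters of these steps sum to at most $4\ln12+1$.

*The sector.* Write $m=\rho\cos\alpha$ and $z=\rho\sin\alpha$. Let $\Sigma$ be the part of $\mathcal D\setminus\{e_1\}$ with $-\pi/4\le\alpha\le\pi/2$. On $\Sigma$ we have $m\ge0$ and $m+r\ge\rho/K$. Moreover, $z\ge\rho/2$ wherever $r>0$. Therefore

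$$\det Q'\ge\rho^2/K,\qquad\det(Q,V)\le-\big(m^2/2+2r^2\big)\rho^2\le-\rho^4/K.\tag{16}$$

In particular, $\|Q\|\ge\rho^2/K$ on $\Sigma$.

*The induction.* Let $\eta$ be a small absolute constant, and put $\varepsilon_n=\rho_nk(\rho_n)$. Suppose that $n_0\le n<M$, that $k$ is defined on $[\rho_n,\infty)$, and that

$$x_n\in\Sigma,\qquad k'(\rho_n)=0,\qquad0\le\varepsilon_n\le4\eta.$$

This holds for $n=n_0$, where $\alpha_{n_0}=\varepsilon_{n_0}=0$. The values $F(x_n)$ and $F'(x_n)$ are now fixed, so the rule supplies $\lambda_n$.

We have $\|E'(x_n)\|\le K\eta\rho_n$. For small $\eta$, it follows from (11) and (16) that

$$\rho_n^2/K\le\det F'(x_n)\le K\rho_n^2,\qquad\|F'(x_n)^{-1}\|\le K/\rho_n.$$

Since $k'(\rho_n)=0$, Euler's identity gives $F'(x_n)w_n=2Q+3\varepsilon_nV$, with $Q$ and $V$ evaluated at $x_n$. Hence the step has the form $w_{n+1}=(1-\sigma_n)w_n+\xi_n$ with

$$\xi_n=\sigma_nF'(x_n)^{-1}(\varepsilon_nV-\delta e_1).$$

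By (15), $|\xi_n|\le K\sigma_n(\eta+\sqrt\delta)\rho_n$. This proves (13) for small $\eta$ and $\delta$.

Now put $\nu_n=\eta\min\{\lambda_n,L\lambda_n^2\}$ and $k(\rho_{n+1})=k(\rho_n)+\nu_n/\rho_{n+1}$. On $[\rho_{n+1},\rho_n]$, let $k$ be the cubic with these end values and zero end slopes. Then

$$\varepsilon_{n+1}=\varepsilon_n\rho_{n+1}/\rho_n+\nu_n\le4\eta(1-\lambda_n/4)+\eta\lambda_n=4\eta.\tag{17}$$

The interval has length at least $\lambda_n\rho_n/4$, and $\rho_{n+1}\ge\rho_n/4$. On it, therefore,

$$\rho|k|+\rho^2|k'|\le K\eta,\qquad\rho^3|k''|\le K\eta L.$$

Extend $k$ provisionally as a constant below $\rho_{n+1}$. Then $\|\nabla E_1\|_1\le K\eta r$ and $\|\nabla E_2\|_1\le K\eta\rho$, and $E'$ has Lipschitz constant at most $K\eta L$. For small $\eta$, Lemma 3 applies. Since the rule is safe, $m_{n+1}\ge0$. Later changes of $k$ do not alter $F$ or $F'$ at $x_0,\dots,x_{n+1}$.

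It remains to follow the angle. By (13), $|\alpha_{n+1}-\alpha_n|<\pi/2$. Furthermore,

$$\rho_n\rho_{n+1}\sin(\alpha_{n+1}-\alpha_n)=-\det(w_n,\xi_n)=-\sigma_n\frac{\det(2Q+3\varepsilon_nV,\ \varepsilon_nV-\delta e_1)}{\det F'(x_n)}.$$

From (16) we obtain

$$\alpha_{n+1}-\alpha_n\ge\sigma_n\varepsilon_n/K-K\sigma_n\delta/\rho_n^2.$$

By (14), $\sigma_j\rho_j^{-2}\le\rho_{j+1}^{-2}-\rho_j^{-2}$. Summing and using (15), we get

$$\alpha_{n+1}\ge\frac1K\sum_{j=n_0}^n\sigma_j\varepsilon_j-K\sqrt\delta.\tag{18}$$

For small $\delta$ this gives $\alpha_{n+1}\ge-\pi/4$, while $m_{n+1}\ge0$ gives $\alpha_{n+1}\le\pi/2$. So $x_{n+1}\in\Sigma$, and the induction is complete.

*Conclusion.* For small $\eta$ and $\delta$, (15) and (16) give $\|F(x_n)\|\ge\rho_n^2/K>\delta$ when $n_0\le n\le M$. This is the first assertion.

By (18) and $\alpha_M\le\pi/2$, we have $\sum\sigma_n\varepsilon_n\le K$, where the sum runs over $n_0\le n<M$. By (14) and (17),

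$$\nu_n\le\varepsilon_{n+1}-\varepsilon_n+\tfrac32\sigma_n\varepsilon_n.$$

Hence $\sum\nu_n\le K$. Dividing by $\eta$ and adding the first steps proves the second assertion. $\square$

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for $L\ge C$.*

*(a) Let $0<\delta\le1/C$. For every safe rule, some map of the plane with the maximum norm satisfies (C1)–(C3) and*

$$\|\Gamma_0F(x_n)\|>\delta a\qquad\text{for all }n\le C^{-1}L\ln^2(1/\delta).$$

*(b) Let $\delta=0$. Every safe prescribed sequence satisfies $\sum\min\{\lambda_n,L\lambda_n^2\}\le C$. In particular, $\sum\lambda_n^2<\infty$.*

*Proof.* For (a), apply Lemma 4 with $N=\lfloor C^{-1}L\ln^2(1/\delta)\rfloor$. Separate the steps with $\lambda_n\ge1/L$ from the others, and use the Cauchy–Schwarz inequality on the latter. For large $C$,

$$\sum_{n<M}\lambda_n\le C_1+\sqrt{C_1N/L}<\tfrac16\ln(1/\delta).$$

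Therefore $M=N$, and the first assertion of the lemma gives (a).

For (b), the lemma always has $M=N$. Let $N\to\infty$ in its second assertion. $\square$

## 5. Semilocal convergence on the real line

The failures above come from turning the residual, which is impossible in one dimension. On the line, a constant parameter works even for $\delta=0$, and the admissible range can be found exactly.

**Theorem 5.** *Let $X=Y=\mathbb R$, $2\beta a=1$ and $0<\lambda\le1$. Method (2) converges to a solution for every $F$ satisfying (C1)–(C3) if and only if*

$$\lambda<\frac{8}{3+\sqrt{1+4(L-1/L)}}.\tag{19}$$

The bound is asymptotic to $4\sqrt{\beta/b}$ as $L\to\infty$. For Newton's method, (19) reads $b/\beta<3+\sqrt{10}$.

*Proof.* Condition (19) is equivalent to

$$\lambda^2(L-1/L)<2(2-\lambda)(4-\lambda).\tag{20}$$

*Sufficiency.* The case $F(0)=0$ is trivial, so by symmetry we may assume $F(0)<0$. On $[0,1]$ we have $F'(x)\ge1-x$ and $F(x)\ge-(1-x)^2/2$. Hence $F$ has exactly one zero $x^*$ in $(0,1]$.

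The map $T(x)=x-\lambda F(x)/F'(x)$ is continuous on $[0,1)$. It satisfies

$$x<T(x)\le x+\lambda(1-x)/2\quad(0\le x<x^*),\qquad T(y)<y\quad(x^*<y<1).$$

We claim that

$$0\le x<x^*<y\le T(x)\quad\Longrightarrow\quad T(y)>x.\tag{21}$$

Suppose instead that $T(y)\le x$. Put $d=y-x$, $m=1-x$, $u=F'(x)\ge m$ and $v=F'(y)\ge m-d$. Then $-F(x)\ge ud/\lambda$ and $F(y)\ge vd/\lambda$. Integrating the bound $F'(t)\le\min\{u+L(t-x),\ v+L(y-t)\}$ gives

$$\frac{d(u+v)}\lambda\le F(y)-F(x)\le\frac{d(u+v)}2+\frac{Ld^2}4-\frac{(u-v)^2}{4L}.$$

Thus the convex function

$$\Phi(u,v)=d(u+v)\Big(\frac1\lambda-\frac12\Big)+\frac{(u-v)^2}{4L}$$

is at most $Ld^2/4$. Its partial derivatives at $(m,m-d)$ are nonnegative, because $\lambda\le1\le L$. So $\Phi(m,m-d)\le Ld^2/4$ as well, that is,

$$2(2m-d)(2-\lambda)\le\lambda d(L-1/L).$$

Since $m\ge2d/\lambda$, this contradicts (20). The claim is proved.

We may assume that no iterate equals $x^*$. By (21), all iterates lie in $[0,1)$, and those to the left of $x^*$ form an increasing sequence. If the iterates eventually stay on one side of $x^*$, they converge monotonically. Their limit is either a fixed point of $T$ or the point $1=x^*$, so it equals $x^*$.

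Otherwise $x^*<1$, and the left iterates increase to a limit $\ell\le x^*$. Each right iterate is at most $T(x)$, where $x$ is the latest preceding left iterate. So the whole sequence converges if $\ell=x^*$.

Suppose that $\ell<x^*$. Take the last point of each run of right iterates, and let $y$ be a limit point of these. Then $x^*\le y\le T(\ell)$ and $T(y)=\ell$. In particular $y\ne x^*$, which contradicts (21).

*Necessity.* If (20) fails, choose $L'\in(1,L]$ that gives equality in it. Take $n$ so large that $m=(1-\lambda/2)^n\le1/(1+L)$. Put $x=1-m$, $d=\lambda m/2$ and $y=x+d$. Define $F$ by $F(0)=-1/2$ and

$$F'(t)=\begin{cases}\min\{m+L'(t-x),\ m-d+L'(y-t)\},&x\le t\le y,\\ 1-t,&\text{otherwise.}\end{cases}$$

On $[x,y]$ we have $1-t\le F'(t)\le1$, so (C1)–(C3) hold on $\mathbb R$. The iterates satisfy $x_n=x$ and $x_{n+1}=y$. By the choice of $L'$,

$$F(y)=-\frac{m^2}2+\frac{d(2m-d)}2+\frac{d^2}4\Big(L'-\frac1{L'}\Big)=\frac{d(m-d)}\lambda.$$

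Since $F'(y)=m-d$, we get $x_{n+2}=x$. The method enters a cycle of period two. $\square$

## 6. Numerical example

Consider the Hammerstein equation

$$x(s)=f(s)+\int_0^1G(s,t)\,g(x(t))\,dt,\qquad g(u)=\tfrac29u\sin18u,$$

in $C[0,1]$, where $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$. The integral operator with kernel $G$ has norm $1/8$. Moreover, $|g'(u)|\le8|u|$, and $|g''(u)|\le80$ for $|u|\le1$. With $x_0=0$ and $\Omega=B(0,1)$, conditions (C1)–(C3) hold with

$$a=\|f\|_\infty,\qquad\beta=1,\qquad b=10.$$

For these constants, Kantorovich's condition requires $a\le0.05$, and the condition of [2] requires $a<0.351$. Theorem 1(a) supplies a convergent constant parameter for every $0<a<1/2$. Table 1 compares it with the most that the majorizing recurrence of Remark 1 could allow.

**Table 1.** Relaxation parameters for $\beta=1$ and $b=10$.

| $a$ | $\delta$ | Sufficient by (4) | Required by the recurrence, (10) |
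|---|---|---|---|
| $0.495$ | $10^{-2}$ | $\lambda\le0.0259$ | $\lambda<9.1\times10^{-3}$ |
| $0.49995$ | $10^{-4}$ | $\lambda\le0.0131$ | $\lambda<8.9\times10^{-5}$ |
| $0.4999995$ | $10^{-6}$ | $\lambda\le0.0088$ | $\lambda<8.9\times10^{-7}$ |

## References

[1] I. K. Argyros, J. M. Gutiérrez, Á. A. Magreñán, and N. Romero, *Convergence of the relaxed Newton's method*, J. Korean Math. Soc. **51** (2014), no. 1, 137–162.

[2] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity **28** (2012), no. 3, 364–387.

[3] I. K. Argyros and S. Hilout, *On the semilocal convergence of damped Newton's method*, Appl. Math. Comput. **219** (2012), no. 5, 2808–2824.

[4] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543.

[5] O. P. Ferreira and B. F. Svaiter, *A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance*, arXiv:1110.3430.

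[6] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. **20** (2000), 521–532.

[7] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[8] M.-H. Kim, M. Martens, and S. Sutherland, *Geometry of polynomials and root-finding via path-lifting*, arXiv:0903.3674.

[9] B. Polyak and A. Tremba, *Solving underdetermined nonlinear equations by Newton-like method*, arXiv:1703.07810.

[10] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist. **22** (1951), 400–407.

[11] M. Shub and S. Smale, *Computational complexity: on the geometry of polynomials and a theory of cost. I*, Ann. Sci. École Norm. Sup. (4) **18** (1985), 107–142.

[12] S. Smale, *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc. (N.S.) **4** (1981), 1–36.
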